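# Covariance Heterogeneity and the Limits of Estimating Functional Index Weights from Conditionally Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the functional single index model, a response depends on $J$ curves through a weight vector $\beta$ and a coefficient function $\alpha$. We ask how well $\beta$ can be estimated when $\alpha$ is too complex to estimate. The curves are Gaussian given a subject-specific $J\times J$ covariance matrix $\Omega$, and their temporal covariance is known. For unrestricted $\alpha$, the minimax risk equals that of a regression on $\beta^{\mathrm T}\Omega\beta$ alone. When $\Omega$ is rotation invariant, with fixed trace and a norm bound, the risk is governed by $h=\operatorname{var}(\beta^{\mathrm T}\Omega\beta)$, which measures the failure of the constant variance condition. For noisy links with a second-order signal, as $J\to\infty$ and $h\to0$ with $n\asymp J/h$, the minimax risk is asymptotically $\min\{1,2J/(nh\Lambda)\}$, where $\Lambda$ is an explicit constant of the link. For even links of this kind and a $d$-dimensional $\alpha$, $d\ge J$, the same limit holds when $n=o(d)$, and the rate drops to $J/n$ at $n\asymp d$. A polynomial-time estimator reaches that rate once $n\gtrsim d+J/(h+1/d)$. For large $J$, U-statistics of bounded order fail below a multiple of $J/(h+1/d)$.

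*Key words and phrases:* Constant variance condition, Dimension folding, Functional data analysis, Low-degree lower bound, Minimax risk, Phase transition.

## 1. Introduction

An air pollution study may record several pollutants on every day of a year and yet contain only a few hundred health outcomes. For such data, Jiang et al. (2020) proposed the model

$$Y\mid X\ \sim\ f\Big\{\cdot\,,\int_0^1\beta^{\mathrm T}X(t)\,\alpha(t)\,dt\Big\}.\tag{1.1}$$

Here $X(t)$ collects $J$ curves, $\beta$ defines a pollution index, $\alpha$ is its effect over time, and the conditional density $f$ is unspecified. Expanding $\alpha$ in $d$ basis functions gives a dimension folding model (Li et al., 2010). Jiang et al. estimate $\beta$ efficiently without the linearity and constant variance conditions of inverse regression. They also recommend the model for high dimensions, since it has about $J+d$ parameters rather than $Jd$.

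Their theory, like other work on functional indices (Chen et al., 2011; Balasubramanian et al., 2022), rests on estimating $\alpha$ well. This leaves two questions. Can the index be learned when its time effect cannot? And does the parameter count $J+d$ describe the sample size that a computable estimator needs?

We study both questions for curves that are Gaussian given a random covariance $\Omega$ across pollutants. The answers depend on how strongly the constant variance condition fails, and a stronger failure makes estimation easier. Write $h=\operatorname{var}(\beta^{\mathrm T}\Omega\beta)$. Results (ii)–(iv) below assume a rotation-invariant $\Omega$, as in Condition (A1). Their upper bounds need a second-order signal in the link, as in (A2), and their lower bounds need a noisy link, as in (A3).

(i) For unrestricted $\alpha$, any link and any law of $\Omega$, the curves can be replaced by the matrices $\Omega_i$ without changing the minimax risk for $\beta$.

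(ii) The rate for unrestricted $\alpha$ is $\min\{1,J/(nh)\}$. Root-$n$ estimation uniformly in $\alpha$ is therefore possible exactly when the constant variance condition fails. For even links and finite $d\ge J$, this rate holds for $n\le cd$ and becomes $J/n$ for $n\ge Cd$.

(iii) As $J\to\infty$ and $h\to0$ with $n\asymp J/h$, we find the exact limit of the minimax risk. It requires $n^2=o(d)$, or only $n=o(d)$ for even links.

(iv) A spectral estimator attains $J/n$ once $n\gtrsim d+J/(h+1/d)$. For even links and large $J$, the second term is necessary for U-statistics of bounded order with arbitrary kernels.

(v) Under moment conditions in place of rotation invariance, with $\alpha$ unrestricted and $h\to0$, the order $J/h$ is still the threshold for consistent estimation.

The lower bounds in (i)–(iii) and (v) cover all estimators. The one in (iv) covers a restricted class. Section 3 discusses the closest earlier work, and all proofs are in the Supplementary Materials below.

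## 2. Methodology

### 2.1 Model and Identifiability

Let $X(t)=\Omega^{1/2}V(t)$. The coordinates of $V$ are independent copies of a centred Gaussian process, whose known covariance has eigenfunctions $\phi_k$ and eigenvalues $\omega_k>0$, $k\ge1$. The matrix $\Omega$ is positive semidefinite and independent of $V$. Put $Z_{jk}=\omega_k^{-1/2}\int X_j\phi_k$ and $\gamma_k=\omega_k^{1/2}\int\alpha\phi_k$. Then (1.1) reads

$$Z=\Omega^{1/2}G,\qquad U=\beta^{\mathrm T}Z\gamma,\qquad Y\mid(\Omega,V)\sim f(\cdot,U),\tag{2.1}$$

where $G$ has independent standard normal entries. Scales are absorbed in $f$, so we take $\|\beta\|=\|\gamma\|=1$.

Assume $3\le J\le d\le\infty$. For finite $d$, $\gamma$ is supported on its first $d$ coordinates, $Z$ denotes the first $d$ columns, and $S=ZZ^{\mathrm T}/d$. The case $d=\infty$ allows every normalized $\alpha\in L^2$. In that case we set $S=\Omega$, which the law of large numbers recovers exactly from the curves.

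We observe $n$ independent copies of $(Y,Z)$ and use the loss $\mathcal L(b,\beta)=1-(b^{\mathrm T}\beta)^2$ for unit $b$. Estimators may be randomized. Every lower bound allows the whole curves and the $\Omega_i$ to be observed.

Let $g$ denote an independent standard normal variable, and put

$$s=\beta^{\mathrm T}\Omega\beta,\qquad \bar f(y,s)=E_g f(y,\sqrt s\,g).$$

The *reduced model* observes only $(Y_i,\Omega_i)$. In it, $Y\mid\Omega\sim\bar f(\cdot,s)$ whatever $\alpha$ is.

**Theorem 1.** *Let $d=\infty$. For every $n$, every family of links and every family of laws of $\Omega$, the minimax risk for $\beta$ in (2.1) equals the minimax risk in the reduced model.*

For Gaussian curves with $\Omega=I$, this risk is $1-1/J$ for every $n$, the risk of a random guess. Any guarantee that is uniform in $\alpha$ must come from $\Omega$.

To quantify this, put $A=\Omega-I$.

**(A1)** We have $\operatorname{tr}\Omega=J$, the law of $\Omega$ is invariant under $\Omega\mapsto O\Omega O^{\mathrm T}$ for orthogonal $O$, and $\|A\|_F^2\le\kappa E\|A\|_F^2$ almost surely.

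Define

$$h=\operatorname{var}(s)=\frac{2E\|A\|_F^2}{J(J+2)}\in[0,2),\qquad H=h+1/d.$$

Under (A1), symmetry gives the linearity condition $E(Z\mid U)=U\beta\gamma^{\mathrm T}$. For a unit $\gamma'\perp\gamma$, we have $\operatorname{var}(\beta^{\mathrm T}Z\gamma'\mid U)=E(s\mid U)$, whose covariance with $U^2$ is $h$. Hence the constant variance condition holds if and only if $h=0$.

For example, suppose each city has $R$ equally strong sources with random orthonormal pollutant profiles. Then $\Omega$ is $J/R$ times a projection, and $h=2(J-R)/\{R(J+2)\}$.

Fix a finite dictionary $\mathcal T$ of functions $T(y)\in[-1,1]$ that is closed under sign change. Signed slice indicators are one choice. Put $m_T(u)=E\{T(Y)\mid U=u\}$ and $\lambda_T=E\{m_T(g)(g^2-1)\}$.

**(A2)** Some $T\in\mathcal T$ has $\lambda_T\ge\lambda>0$. In addition, either $h$ is below a small constant $h_0(\lambda,\kappa)$, or $m_T(u)+m_T(-u)$ is nondecreasing on $[0,\infty)$ for this $T$.

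**(A3)** With respect to some probability measure $\nu$, the density satisfies $B^{-1}\le f\le B$ and $|f(y,u)-f(y,u')|\le B|u-u'|$.

Condition (A2) is a second-moment coverage condition and needs no smoothness of $f$. Condition (A3) holds, for instance, for a bounded Lipschitz regression function with logistic errors. We call $f$ *even* if $f(y,u)=f(y,-u)$.

### 2.2 Spectral Estimators

Write $M^\circ$ for the traceless part of a symmetric matrix $M$. Given a finite list of such matrices, choose the one for which $M^\circ$ has the greatest top eigenvalue. We call the corresponding unit eigenvector the *leading direction* of the list.

Steps 1–3 use separate thirds of the sample, and "ave" denotes the average over the part in use. Let $L$ be a large constant depending on $\lambda$ and $\kappa$. For vectors $z_i\in\mathbb R^p$, put

$$N_T(z)=\operatorname{ave}\,T(Y_i)\,z_iz_i^{\mathrm T}\,1\{\|z_i\|^2\le Lp\}.$$

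**Step 1:** Let $\widehat\beta_1$ be the leading direction of the matrices $M_T=\operatorname{ave}\,T(Y_i)(S_i-I)$, $T\in\mathcal T$.

**Step 2:** Let $\widehat\gamma$ be the leading direction of $\{N_T(Z^{\mathrm T}b):T\in\mathcal T,\ b\in\mathcal B\}$. The *fast* version takes $\mathcal B=\{\widehat\beta_1\}$. The *slow* version takes a $1/L$-net of the unit sphere with at most $(3L)^J$ points.

**Step 3:** Let $\widehat\beta_2$ be the leading direction of $\{N_T(Z\widehat\gamma):T\in\mathcal T\}$.

The fast version runs in polynomial time. To obtain the exact constant, we refine Step 1.

**Step 1′:** Compute the $M_T$ from a fraction $1-\epsilon$ of the whole sample. Let $\mathcal V$ be spanned by the top $\lceil\epsilon^2J\rceil$ eigenvectors of each of them. Recompute the matrices from the remaining observations, and call them $M_T'$. Let $\widehat\beta_\epsilon$ maximize $b^{\mathrm T}M_T'b$ over unit $b\in\mathcal V$ and $T\in\mathcal T$.

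### 2.3 Finite-Sample and Asymptotic Results

Constants $c,C>0$ depend only on $\kappa,\lambda,B,|\mathcal T|$ and a fixed $\delta\in(0,1)$, unless stated otherwise. The lower bounds hold even if $f$ and the law of $\Omega$ are known.

**Theorem 2.** *Assume (A1).*

*(i) Under (A2), $\mathcal L(\widehat\beta_1,\beta)\le CJ/(nH)$ with probability at least $1-\delta$.*

*(ii) Under (A2), suppose $n\ge C(d+J/H)$ for the fast version, or $n\ge Cd$ for the slow version. Then, with probability at least $1-\delta$,*

$$\mathcal L(\widehat\beta_2,\beta)\le CJ/n,\qquad \mathcal L(\widehat\gamma,\gamma)\le Cd/n.$$

*(iii) Under (A3), every estimator has $\mathcal L(\widehat\beta,\beta)\ge c\min(1,J/n)$ with probability at least $1/8$ at some $(\beta,\gamma)$. If $n^2\le cd$, or if $f$ is even and $n\le cd$, this bound improves to $c\min\{1,J/(nh)\}$.*

For even links the rate is thus determined at all sample sizes outside the window $cd<n<Cd$.

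We turn to the constant. Let $E_0$ denote expectation when $U\sim N(0,1)$, and put

$$T^*(y)=E_0(U^2-1\mid Y=y),\qquad \Lambda=E_0T^*(Y)^2,\qquad \Lambda_T=\lambda_T^2/E_0T(Y)^2.$$

Since $\lambda_T=E_0(TT^*)$, we have $\Lambda_{\mathcal T}\equiv\max_{T\in\mathcal T}\Lambda_T\le\Lambda$. Equality holds if $\mathcal T$ contains a multiple of $T^*$, which is bounded under (A3). Also $\Lambda_{\mathcal T}\to\Lambda$ along any increasing sequence of dictionaries whose union is dense, in $L^2$, among $[-1,1]$-valued functions.

Fix $\kappa$ and a link with $\Lambda>0$. Allowing $d=\infty$, consider the regime

$$J\to\infty,\quad h\to0,\quad J/d\to0,\quad hd\to\infty,\quad \frac n{n^*}\to r\in(0,\infty),\qquad n^*=\frac{2J}{h\Lambda}.\tag{2.2}$$

**Theorem 3.** *Assume (A1), (A3) and (2.2).*

*(i) For $0<\epsilon<1/2$, and with $C$ also depending on $f,\mathcal T$ and $r$,*

$$\limsup\ \sup_{\beta,\gamma}E\mathcal L(\widehat\beta_\epsilon,\beta)\le\min\{1,\Lambda/(r\Lambda_{\mathcal T})\}+C\sqrt\epsilon.$$

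*(ii) If also $n^2/d\to0$, or if $f$ is even and $n/d\to0$, then*

$$\inf_{\widehat\beta}\sup_{\beta,\gamma}E\mathcal L(\widehat\beta,\beta)\ \longrightarrow\ \min(1,1/r).$$

In the setting of (ii), no estimator has nonvanishing correlation with $\beta$ below $n^*$. Above $n^*$, the spectral estimator approaches the optimal risk without knowing the link.

When $h\ll J/d$ and $J$ is large, the slow version needs far fewer observations than the fast one. To study this gap, let $\mathcal U_D$ consist of all sums of square-integrable functions, each involving at most $D$ observations. It contains all U-statistics of order $D$, all polynomials of degree $D$ in the $Z_i$ and $T(Y_i)$, and in particular the entries of $M_T^D$.

Let $P$ be the joint law when $\beta$ and $\gamma$ are independent and uniform. Let $Q$ have the same covariate law, with each $Y_i$ drawn independently from $f_{\Omega_i}$. Here $f_\Omega(y)=E_b\bar f(y,b^{\mathrm T}\Omega b)$ for a uniform unit vector $b$.

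**Theorem 4.** *Assume (A1) and (A3). Let $f$ be even and $d<\infty$.*

*(i) If $n\le cJ/\{D(h+D/d)\}$, every matrix $\Phi$ with entries in $\mathcal U_D$ satisfies*

$$E_P\|\Phi-\beta\beta^{\mathrm T}\|_F^2\ge1-C/J.$$

*(ii) Under (2.2) with $r<1$ and $D=o(hd)$, the ratio $|E_P\Phi-E_Q\Phi|/(\operatorname{var}_Q\Phi)^{1/2}$ stays bounded, uniformly over nonconstant $\Phi\in\mathcal U_D$.*

The constant estimator $I/J$ already has risk $1-1/J$ in (i). Part (ii) shows that $n^*$ remains a barrier for low-order tests where Theorem 3(ii) no longer applies.

The sample size $d+J/H$ is of order $J+d$ exactly when $H\gtrsim J/d$. In the source example with $R\le J/2$, it is of order $d+JR$. At $h=0$ it is of order $Jd$.

Our last result replaces symmetry by moment conditions, so linearity is no longer assumed.

**(A1′)** We have $\operatorname{tr}\Omega=J$ and $E\Omega=I$. For some $h>0$ with $1/d\le h\le2$, all unit $x$, all $p\ge1$ and all traceless symmetric $\Delta$,

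$$\|x^{\mathrm T}Ax\|_{L^p}\le\kappa\sqrt h\min(p,J),$$

$$\kappa^{-1}\sqrt h\|\Delta\|_F\le\|\langle A,\Delta\rangle\|_{L^2}\le\|\langle A,\Delta\rangle\|_{L^4}\le\kappa\sqrt h\|\Delta\|_F.$$

Let $\widehat\Theta_T$ minimize $\operatorname{ave}\{T(Y_i)-\theta_0-\langle S_i-I,\Theta\rangle\}^2$ over real $\theta_0$ and symmetric $\Theta$ of nuclear norm at most one. This is a convex program. Let $\widetilde\beta$ be the leading direction of $\{\widehat\Theta_T\}$.

**Theorem 5.** *Assume (A1′) and $\max_T\lambda_T\ge\lambda$. With probability at least $1-\delta$,*

$$\mathcal L(\widetilde\beta,\beta)\le C\big[\{J/(nh)\}^{1/2}+h\big].$$

*Theorem 2(iii) also holds with (A1′) in place of (A1). Hence, under (A3) with $d=\infty$ and $h\to0$, uniformly consistent estimation is possible if and only if $nh/J\to\infty$.*

## 3. Relation to Earlier Methods

### 3.1 The relation with sufficient dimension reduction

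Ma and Zhu (2012) and Jiang et al. (2020) construct estimators that remain valid when the constant variance condition fails. Theorems 1–3 show that, in (2.1), this failure is what makes $\beta$ estimable uniformly in $\alpha$. There is no conflict with the efficiency theorem of Jiang et al., which concerns a fixed smooth $\alpha$.

The matrix $M_T$ is a partial trace of a principal Hessian matrix (Li, 1992). Response-weighted covariance matrices are also used in neuroimaging (Dähne et al., 2014), and identification through heteroskedasticity is familiar in econometrics (Rigobon, 2003). In matrix denoising, Cai and Zhang (2018) showed that one singular vector can be estimable when the other is not. Their guarantee deteriorates as the other dimension grows, whereas $J/(nh)$ is free of $d$.

### 3.2 The relation with phase retrieval

Lee et al. (2021) use partial traces with a quadratic link. They reach $J+d$ observations, up to logarithms, for rank-one measurement matrices. For Gaussian matrices, their initialization starts from a rough estimate of the row space. Theorems 2 and 4 describe the range between these two kinds of design.

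The constant $\Lambda$ is that of Mondelli and Montanari (2019) for Gaussian vector designs. The curve $\min(1,1/r)$ is known from spiked Wigner matrices (Benaych-Georges and Nadakuditi, 2011; Lelarge and Miolane, 2019). Theorem 3 derives it for the functional model, using the Lindeberg method for resolvents (Chatterjee, 2006).

### 3.3 The relation with low-degree lower bounds

Related computational gaps are known for tensor SVD (Zhang and Xia, 2018) and vector single index models (Damian et al., 2024). Our use of spherical harmonics follows Joshi et al. (2025); see also Latourelle-Vigeant and Misiakiewicz (2026). Measuring degree by the number of observations follows Brennan et al. (2021). The proof of Theorem 4(i) adapts the cumulant recursion of Schramm and Wein (2022), in a dual form akin to Sohn and Wein (2025).

## 4. Discussion

Within (2.1), differences between cities in how pollutants covary can reveal the pollution index even when its time effect is arbitrarily rough. Under (A1), the single number $h$ determines the minimax risk in that situation. It also determines when spectral methods realize the additive dimension of the folded model.

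The results assume conditional Gaussianity and a known temporal covariance. The exact constant needs rotation invariance, and the bound in Theorem 5 retains a bias term of order $h$. Theorem 4 does not rule out every polynomial-time algorithm. We have not studied numerical performance.

## Supplementary Materials

We repeatedly use the fact that the even moments of a coordinate of a uniform unit vector in $\mathbb R^p$ are at most those of $N(0,1/p)$. For two parameter values, write $t_1=\beta^{\mathrm T}\beta'$ and $t_2=\gamma^{\mathrm T}\gamma'$. For matrices, $\|\cdot\|$ is the operator norm.

### S1. Proof of Theorem 1

Let $P_\beta^{(n)}$ be the sample law averaged over a uniform unit $\gamma\in\mathbb R^d$. Let $\bar P_\beta$ have the same covariate law, with $Y\mid(\Omega,V)\sim\bar f(\cdot,s)$.

**Lemma 1.** *For any link and any law of $\Omega$, the total variation distance between $P_\beta^{(n)}$ and $\bar P_\beta^{\,n}$ tends to zero as $d\to\infty$ with $n$ fixed. Under (A3), its square is at most $Cn/\sqrt d$, and at most $Cn/d$ if $f$ is even.*

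*Proof.* Condition on the covariates and omit the observations with $s_i=0$, whose conditional laws agree. Then $U_i=\sqrt{s_i}\,g_i^{\mathrm T}\gamma$, where the $g_i$ are realizations of independent $N(0,I_d)$ vectors. Let $\Sigma=(g_i^{\mathrm T}g_j/d)_{ij}$. The vector $(g_i^{\mathrm T}\gamma)_i$ has the law of $\Sigma^{1/2}\sqrt d(\gamma_1,\ldots,\gamma_n)^{\mathrm T}$. Since $\Sigma\to I$ almost surely, its density converges to the standard normal density. Scheffé's lemma gives the first claim.

Under (A3), put $p_\gamma=f(Y,U)/\bar f(Y,s)\le B^2$. The Hermite expansion given $(Y,\Omega)$ yields

$$E_{\bar P_\beta}(p_\gamma p_{\gamma'})=1+\sum_{j\ge1}k_jt_2^j,\qquad k_j\ge0,\quad \sum_j k_j\le B^2,$$

with $k_1=0$ for even $f$. The $\chi^2$ divergence of the sample laws is therefore at most $Ee^{nB^2|t_2|}-1$, or $Ee^{nB^2t_2^2}-1$ for even $f$. These are at most $Cn/\sqrt d$ and $Cn/d$ whenever those ratios are small. Otherwise the claim is trivial. ∎

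The full data determine the $\Omega_i$, so the full minimax risk is at most the reduced one. Conversely, take any estimator for the full model and apply it to $(Y_i,\Omega_i^{1/2}V_i')$, with freshly simulated $V_i'$. This is an estimator for the reduced model. By Lemma 1, its risk at any $\beta$, link and law of $\Omega$ is a limit of averages over $\gamma$ of the original risk. It is thus at most the original maximal risk. ∎

### S2. Concentration and signal

**Lemma 2.** *Assume (A1) or (A1′). For unit $x$ and $p\ge1$,*

$$\|x^{\mathrm T}Ax\|_{L^p}\le C\sqrt h\min(p,J),\qquad \|x^{\mathrm T}(S-\Omega)x\|_{L^p}\le Cp\{d^{-1/2}+(hJ/d)^{1/2}\}.$$

*Let $(T_i,\Omega_i,Z_i)$ be i.i.d. with $|T_i|\le2$, and put $M=\operatorname{ave}T_i(S_i-I)$. For a fixed projection $\Pi$ of rank $k\le n$ and any $t\ge1$,*

$$\Pr\{\|\Pi(M-EM)\Pi\|>Ct\sqrt{Hk/n}\}\le2e^{-tk}.$$

*With $S-\Omega$ in place of $S-I$, the factor $\sqrt H$ may be replaced by $d^{-1/2}+(hJ/d)^{1/2}$.*

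*Proof.* Under (A1), $x$ may be replaced by $\xi/\|\xi\|$ for an independent $\xi\sim N(0,I_J)$. Condition on $A$. Length and direction are independent and $A$ is traceless, so

$$\|x^{\mathrm T}Ax\|_{L^p}\le J^{-1}\|\xi^{\mathrm T}A\xi\|_{L^p}\le Cp\|A\|_F/J\le Cp\sqrt h.$$

Also $|x^{\mathrm T}Ax|\le\|A\|_F\le CJ\sqrt h$.

Next, $x^{\mathrm T}(S-\Omega)x$ is distributed as $(x^{\mathrm T}\Omega x)(\chi_d^2/d-1)$ with independent factors. Its $L^p$ norm is at most $C\{1+\sqrt h\min(p,J)\}(\sqrt{p/d}+p/d)$. Since $J\le d$, this gives the second bound. Bernstein's inequality and a $1/4$-net with at most $9^k$ points give the remaining claims. ∎

Put $\Xi_T(s)=Em_T(\sqrt s\,g)$ and

$$\lambda_T^*=E\{m_T(\sqrt s\,g)\,s(g^2-1)\}=2E\{s^2\Xi_T'(s)\}.$$

**Lemma 3.** *Under (A1), $EM_T=a_T\beta\beta^{\mathrm T}+c_TI$, where*

$$a_T=\Big(1-\frac1d\Big)\frac J{J-1}\operatorname{cov}\{\Xi_T(s),s\}+\frac{\lambda_T^*}d,\qquad |c_T|\le\frac2d+\frac{|a_T|}J.$$

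*Moreover, $\operatorname{cov}\{\Xi_T(s),s\}=h\lambda_T/2+O(h^{3/2})$ and $\lambda_T^*=\lambda_T+O(\sqrt h)$. For the $T$ in (A2), $a_T\ge cH$ and $\lambda_T^*\ge c$.*

*Proof.* The form of $EM_T$ follows from invariance under orthogonal maps fixing $\beta$. Rotate the columns of $Z$ so that the first is $z=Z\gamma$. Each other column is independent of $Y$ given $\Omega$, and contributes $d^{-1}$ times

$$E\{\Xi_T(s)A\}=\frac J{J-1}\operatorname{cov}\{\Xi_T(s),s\}(\beta\beta^{\mathrm T}-I/J).$$

For a unit $x\perp\beta$, the pair $(\beta^{\mathrm T}z,x^{\mathrm T}z)$ is rotation invariant with first marginal $\sqrt s\,g$. It therefore has the law of $\sqrt s(g,g')$, with $g'$ another independent standard normal variable. Hence

$$E[T(Y)\{(\beta^{\mathrm T}z)^2-(x^{\mathrm T}z)^2\}]=\lambda_T^*.\tag{S.1}$$

This gives $a_T$. The bound on $c_T$ follows from $|\operatorname{tr}EM_T|\le2J/d$.

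Differentiating the normal density gives $|\Xi_T^{(j)}(s)|\le Cs^{-j}$ for $j\le2$, and $\Xi_T'(1)=\lambda_T/2$. Thus, for all $s\ge0$,

$$|\Xi_T(s)-\Xi_T(1)-\lambda_T(s-1)/2|\le C(s-1)^2,\qquad |2s^2\Xi_T'(s)-\lambda_T|\le C|s-1|.$$

With Lemma 2, these prove both expansions and settle the case $h\le h_0$.

In the monotone case, let $m$ be the even part of $m_T$ and $\varphi$ the normal density. Then

$$\Xi_T'(s)=s^{-3/2}\int_0^\infty u\,\varphi(u/\sqrt s)\,dm(u).$$

This is nonnegative, and it is at least $s^{-3/2}\lambda/2$ for $s\ge1$. The variable $s-1$ is centred, with variance $h$ and fourth moment at most $Ch^2$. The Paley–Zygmund and Markov inequalities give $\Pr(c\sqrt h\le s-1\le C)\ge c$. Therefore $E[\{\Xi_T(s)-\Xi_T(1)\}(s-1)]\ge ch$ and $\lambda_T^*\ge c$. ∎

**Lemma 4.** *Consider a list of $p\times p$ matrices $a_kvv^{\mathrm T}+c_kI+E_k$, with $p\ge3$, $\|v\|=1$ and $\|E_k\|\le\eta$. Suppose $\{a_k\}$ is closed under sign change, and let $a=\max_ka_k>0$. Then the leading direction has loss at most $C\eta^2/a^2$.*

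*Proof.* We may assume that $\eta/a$ is small. The top eigenvalue of the traceless part is within $2\eta$ of $a_k(1-1/p)$ if $a_k\ge0$, and within $2\eta$ of $|a_k|/p$ otherwise. Since $p\ge3$, the selected matrix has $a_k\ge a/2$. The Davis–Kahan inequality finishes the proof. ∎

### S3. Proof of Theorem 2

*(i)* The claim is trivial for $n\le CJ$. Otherwise it follows from Lemmas 2–4.

*(ii)* For a fixed unit $b$, the vector $z=Z^{\mathrm T}b$ is spherical. The law of $(Y,z)$ is invariant under orthogonal maps fixing $\gamma$. Hence $EN_T(z)$ equals $a_T(b)\gamma\gamma^{\mathrm T}$ plus a multiple of $I$.

For unit $x$, the variable $(x^{\mathrm T}z)^21\{\|z\|^2\le Ld\}$ is at most $Ld(x^{\mathrm T}z/\|z\|)^2$, which has subexponential norm at most $CL$. Apply Bernstein's inequality, a net for $x$, and a union bound over $\mathcal B$ and $\mathcal T$. As $J\le d\le n$, with probability at least $1-\delta/3$,

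$$\max_{b,T}\|N_T-EN_T\|\le C\sqrt{d/n}.$$

In either version, $\mathcal B$ contains some $b$ within $1/L$ of $\pm\beta$. For the fast version this follows from (i). At $b=\beta$ and without truncation, $a_T(b)=\lambda_T^*$. We have

$$E(b^{\mathrm T}Zx)^4\le9,\qquad \Pr(\|z\|^2>Ld)\le1/L,\qquad E|(b^{\mathrm T}Zx)^2-(\beta^{\mathrm T}Zx)^2|\le2/L.$$

Hence $a_T(b)\ge\lambda_T^*-C/\sqrt L\ge c$. Lemma 4 gives the bound for $\widehat\gamma$.

For Step 3, condition on $\widehat\gamma$, which lies within $1/L$ of $\pm\gamma$. Repeat the argument for the spherical vector $Z\widehat\gamma\in\mathbb R^J$, using (S.1).

*(iii)* For $\epsilon\le1/2$, consider the vectors

$$\big(\sqrt{1-\epsilon^2},\ \epsilon\varsigma/\sqrt{J-1}\big),\qquad \varsigma\in\{\pm1\}^{J-1}.$$

Suppose the sample laws of neighbouring vertices are within $1/2$ in total variation. Assouad's lemma then gives an expected Hamming error of at least $(J-1)/4$ at some vertex. The Hamming error there is at least $(J-1)/8$ with probability at least $1/8$. Since $\sqrt{\mathcal L}$ is a metric, rounding to the nearest vertex shows that $\mathcal L\ge c\epsilon^2$ with that probability.

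With $\gamma$ fixed, the one-observation $\chi^2$ divergence between $\beta$ and $\beta'$ is at most $B^3\|\beta-\beta'\|^2$. So we may take $\epsilon^2=c\min(1,J/n)$.

Between $\bar P_\beta$ and $\bar P_{\beta'}$, the divergence is at most $B^3E(\sqrt s-\sqrt{s'})^2$, where $s'=\beta'^{\mathrm T}\Omega\beta'$. Furthermore,

$$E(\sqrt s-\sqrt{s'})^2\le2E(s-s')^2+E\big[\|\Omega^{1/2}(\beta-\beta')\|^21\{s<1/2\}\big]\le Ch\|\beta-\beta'\|^2.$$

Here we used $s-s'=(\beta-\beta')^{\mathrm T}A(\beta+\beta')$, Lemma 2 with polarization, and $\Pr(s<1/2)\le Ch^2$. With $\epsilon^2=c\min\{1,J/(nh)\}$, neighbouring laws $\bar P_\beta^{\,n}$ are within $1/4$. By Lemma 1, the neighbouring mixtures $P_\beta^{(n)}$ are within $1/2$. For $d=\infty$, use a sufficiently large finite submodel. The same argument applies under (A1′). ∎

### S4. Proof of Theorem 3

Fix a bounded $T$ with $\lambda_T>0$. Put

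$$\tau^2=E_0T^2,\qquad \sigma^2=\frac{\tau^2hJ}{2n},\qquad W_i=\frac{T(Y_i)A_i}{n\sigma},\qquad W=\sum_iW_i.$$

Under (2.2), $\sigma\asymp h$, $n\sigma\asymp J$, and $h\lambda_T/(2\sigma)\to\vartheta$, where $\vartheta^2=r\Lambda_T/\Lambda$. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$.

**Lemma 5.** *Weakly in probability, the eigenvalue distribution of $W$ converges to $\mathrm{sc}$, and its spectral measure at $\beta$ converges to*

$$\mu_\vartheta(dx)=\frac{\mathrm{sc}(dx)}{1-\vartheta x+\vartheta^2}+(1-\vartheta^{-2})_+\,\delta_{\vartheta+1/\vartheta}(dx).$$

*The same holds for $M_T/\sigma$, computed from the same observations.*

*Proof.* Let $\Gamma_i$ be independent Gaussian orthogonal ensemble matrices with off-diagonal variance $1/J$. Put $W_i'=\vartheta\beta\beta^{\mathrm T}/n+\Gamma_i/\sqrt n$. Both limits hold for $\sum_iW_i'$ by the semicircle law and the Sherman–Morrison formula. Indeed, $\mu_\vartheta$ has Stieltjes transform $m_{\rm sc}/(1+\vartheta m_{\rm sc})$, where $m_{\rm sc}$ is that of $\mathrm{sc}$.

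We replace the summands one at a time. Fix a nonreal $z$ and a unit vector $e$. Let $\mathcal R$ be the resolvent at $z$ of a hybrid sum with its $i$th term removed, and put $x=\mathcal Re$. For $F=W_i$ or $W_i'$,

$$e^{\mathrm T}(\mathcal R^{-1}+F)^{-1}e=e^{\mathrm T}\mathcal Re-x^{\mathrm T}Fx+x^{\mathrm T}F\mathcal RFx+O(\|F\|\|Fx\|^2).\tag{S.2}$$

We have $\|W_i\|\le C\sqrt{J/n}\to0$ and $E\|W_ix\|^2\le C/n$. So the remainder has expectation $o(1/n)$. For $W_i'$ its expectation is $O(n^{-3/2})$.

Lemma 3 with $d=\infty$ gives $\|EW_i-EW_i'\|=o(1/n)$. The covariance of an invariant traceless symmetric matrix is determined up to scale. Hence, given $\mathcal R$,

$$E(A\mathcal RA)=\frac{hJ}{2(J-1)}\{(\operatorname{tr}\mathcal R)I+(1-2/J)\mathcal R\}.$$

Also $E(T^2\mid\Omega)=\tau^2+O(|s-1|)$, and $E\|Ax\|^4\le C(hJ)^2\|x\|^4$. By Cauchy–Schwarz,

$$E(W_i\mathcal RW_i)=n^{-1}\{J^{-1}(\operatorname{tr}\mathcal R)I+o(1)\}$$

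in operator norm. The same expansion holds for $W_i'$. Summing (S.2) shows that the expected resolvent entries of the two sums differ by $o(1)$, uniformly in $e$.

Deleting $W_i$ changes such an entry by at most $|x^{\mathrm T}W_ix|+C\|W_ix\|^2$. This has second moment $O\{(nJ)^{-1}+n^{-2}\}$, so the variance of the entry tends to zero by the Efron–Stein inequality. Taking $e=\beta$, and averaging $e$ over a basis, proves the two limits.

Finally, $\|E\{T(Y)(S-\Omega)\}\|\le2/d=o(\sigma)$. The last assertion of Lemma 2 then gives $\|M_T/\sigma-W\|=o_p(1)$. ∎

*Proof of (i).* We may assume $\Lambda_{\mathcal T}>0$. Apply Lemma 5 to the first subsample and a maximizer of $\Lambda_T$ with $\lambda_T>0$. Then $\vartheta^2=(1-\epsilon)r\Lambda_{\mathcal T}/\Lambda$. Only $o_p(J)$ eigenvalues exceed any fixed level above 2. Therefore the projection $\Pi$ onto $\mathcal V$ satisfies

$$\|\Pi\beta\|^2\ge(1-\vartheta^{-2})_+-o_p(1).$$

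By Lemma 3, $a=\max_Ta_T\asymp h$ and $c_T=o(h)$. The definition of $\widehat\beta_\epsilon$ gives

$$a(\widehat\beta_\epsilon^{\mathrm T}\beta)^2\ge a\|\Pi\beta\|^2-o(h)-2\max_T\|\Pi(M_T'-EM_T')\Pi\|.$$

By Lemma 2, the last norm has expectation at most $C\{H\epsilon^2J/(\epsilon n)\}^{1/2}\le Ch\sqrt\epsilon$. This proves (i).

*Proof of (ii).* The upper bound follows from (i), with a multiple of $T^*$ in the dictionary and $\epsilon\to0$. For the lower bound, Lemma 1 lets us work under $\bar P_\beta^{\,n}$ with $\beta$ uniform. Take $T=T^*=2\partial_s\log\bar f(\cdot,s)|_{s=1}$, so that $\vartheta^2=r$. We first approximate the posterior by a quadratic exponential family, and then use its near symmetries.

Up to a constant, the log-likelihood at a unit vector $b$ is

$$\tfrac12n\sigma\,b^{\mathrm T}Wb+\sum_i\rho(Y_i,b^{\mathrm T}A_ib),\qquad |\rho(y,a)|\le C\min(a^2,|a|).$$

The bound holds because $\log\bar f$ is bounded and has bounded derivatives near $s=1$. By invariance,

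$$\rho_0=E\int\rho(y,b^{\mathrm T}Ab)\bar f(y,1)\,d\nu(y)$$

does not depend on $b$. For every fixed $b$ and $\beta$, Lemma 2 gives $E\rho=\rho_0+O(h^{3/2})$. For $p\ge2$ it also gives

$$E|\rho|^p\le C^pE|b^{\mathrm T}Ab|^{p+2}\le Cp!\,h^2(C\sqrt h)^{p-2}.$$

Fix $\zeta>0$, and let $\mathcal G$ be the set of $b$ with $|\sum_i\rho(Y_i,b^{\mathrm T}A_ib)-n\rho_0|\le\zeta J$. Since $nh\asymp J$, Bernstein's inequality eventually gives

$$\Pr(b\notin\mathcal G\mid\beta)\le2e^{-c_\zeta J/\sqrt h}\quad\text{for all }b,\beta.$$

Let $\pi$ be the posterior, and let $\pi_0$ have density proportional to $\exp(n\sigma b^{\mathrm T}Wb/2)$ on the sphere. With probability tending to one, $\beta\in\mathcal G$, $\|W\|\le C$, and $\mathcal G^c$ has uniform measure at most $e^{-c_\zeta J/(2\sqrt h)}$. The density of $\pi_0$ is then at most $e^{CJ}$, so $\pi_0(\mathcal G)\ge1/2$. Consequently, for every set $\mathcal F$,

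$$\pi(\mathcal F\cap\mathcal G)\le2e^{2\zeta J}\pi_0(\mathcal F).\tag{S.3}$$

Now fix $\eta\in(0,1)$, and put $\mathcal I=[-2+\eta,2-\eta]$ and $L'=2/(\vartheta\eta)$. Divide $\mathcal I$ into finitely many intervals of length at most $\zeta$. Let $\Pi_k$, $k\ge1$, be the corresponding spectral projections of $W$, with ranks $J_k$. Put $\Pi_0=I-\sum_{k\ge1}\Pi_k$. On $\mathcal I$ we have $1-\vartheta x+\vartheta^2\ge\vartheta\eta$. So Lemma 5 gives, with probability tending to one,

$$\|\Pi_k\beta\|^2\le L'J_k/J\quad(k\ge1),\qquad \|\Pi_0\beta\|^2\le\mu_\vartheta(\mathcal I^c)+\eta.\tag{S.4}$$

For any estimator $\widehat\beta$, let $\mathcal F$ be the set of unit $b$ such that $\|\Pi_kb\|^2\le L'J_k/J$ for all $k\ge1$ and $|\widehat\beta^{\mathrm T}(I-\Pi_0)b|>\eta$. Let $O$ act by independent Haar rotations on the ranges of the $\Pi_k$, $k\ge1$, and as the identity on the range of $\Pi_0$.

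The map $O$ preserves uniform measure and each $\|\Pi_kb\|$. It changes $b^{\mathrm T}Wb$ by at most $\zeta$. When $b$ satisfies the norm constraints, $\widehat\beta^{\mathrm T}(I-\Pi_0)Ob$ is sub-Gaussian with variance proxy

$$\sum_{k\ge1}\|\Pi_k\widehat\beta\|^2\|\Pi_kb\|^2/J_k\le L'/J.$$

Changing variables and averaging over $O$ therefore gives

$$\pi_0(\mathcal F)\le e^{C\zeta J}\sup_b\Pr\nolimits_O(Ob\in\mathcal F)\le2\exp\{C\zeta J-\eta^2J/(2L')\}.$$

Choose $\zeta$ small in terms of $\eta$. Then (S.3) yields $\Pr(\beta\in\mathcal F\cap\mathcal G)=E\pi(\mathcal F\cap\mathcal G)\to0$. With (S.4), this implies

$$|\widehat\beta^{\mathrm T}\beta|\le\{\mu_\vartheta(\mathcal I^c)+\eta\}^{1/2}+\eta$$

with probability tending to one. As $\eta\to0$, $\mu_\vartheta(\mathcal I^c)\to(1-1/r)_+$. ∎

### S5. Proof of Theorem 4

For $\theta=(\beta,\gamma)$, put $\ell_\theta=f(Y,\beta^{\mathrm T}Z\gamma)/f_\Omega(Y)-1$ and $K=E_Q(\ell_\theta\ell_{\theta'})$.

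**Lemma 6.** *For some $w=h\Lambda/4+O(h^{3/2})$, and hence $w\le Ch$,*

$$|K|\le w\{t_1^2+1/(J-1)\}+Ct_2^2(t_1^2+h).$$

*Proof.* Let $\bar\ell_\beta=E_Q(\ell_\theta\mid Y,\Omega)=\bar f(Y,s)/f_\Omega(Y)-1$. Then $K$ is the sum of $E_Q(\bar\ell_\beta\bar\ell_{\beta'})$ and an expected conditional covariance.

Given $(Y,\Omega)$, the two indices are jointly normal with correlation $\varrho=t_2\beta^{\mathrm T}\Omega\beta'/\sqrt{ss'}$, taken as zero if $ss'=0$. Bounded even functions of them have covariance at most $C\varrho^2$ in absolute value. By Lemma 2,

$$E\varrho^2\le t_2^2\big[4E(\beta^{\mathrm T}\Omega\beta')^2+\Pr\{\min(s,s')<1/2\}\big]\le Ct_2^2(t_1^2+h).$$

For the other term, condition on $Y$ and the eigenvalues of $\Omega$. Under $Q$, we then have $\bar\ell_\beta=\psi(O^{\mathrm T}\beta)$, where $O$ is Haar and $\psi$ is even with spherical mean zero. Its harmonic components $\psi_l$ satisfy

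$$E\{\psi(O^{\mathrm T}\beta)\psi(O^{\mathrm T}\beta')\}=\sum_{l=2,4,\ldots}\|\psi_l\|^2\mathsf G_l(t_1).$$

Laplace's formula for the normalized Gegenbauer polynomials is $\mathsf G_l(t)=E(t+\mathrm i\sqrt{1-t^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{J-1}$. It gives $|\mathsf G_l(t)|\le t^2+1/(J-1)$ for $l\ge2$. The bound follows with $w=E_Q\bar\ell_\beta^2$.

Finally, Taylor expansion and (A1) give $f_\Omega(y)=\bar f(y,1)+O(h)$ and $\bar\ell_\beta=T^*(Y)(s-1)/2+O\{(s-1)^2+h\}$. These yield the expansion of $w$. ∎

Let $\ell_{\theta i}$ be $\ell_\theta$ evaluated at observation $i$, and put $\Delta_\beta=\beta\beta^{\mathrm T}-I/J$. For $F\subset\{1,\ldots,n\}$, define

$$u_F=E_\theta\prod_{i\in F}\ell_{\theta i},\qquad v_F=E_\theta\Big(\Delta_\beta\prod_{i\in F}\ell_{\theta i}\Big).$$

If $|F|=j$, their squared $L^2(Q)$ norms are $EK^j$ and $E\{(t_1^2-1/J)K^j\}$, with expectations over independent $\theta,\theta'$.

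*Proof of (i).* Put $N=J/(h+D/d)$. Lemma 6 gives $\|K\|_{L^{2j}}\le Cj/N$ for $1\le j\le D$. Since $j^{j/2}\le j!$,

$$\|u_F\|\le j!(C/N)^{j/2},\qquad \|v_F\|\le CJ^{-1/2}j!(C/N)^{j/2}.$$

For $|F|\le D$, define $\psi_F$ recursively by

$$\sum_{F'\subset F}\psi_{F'}u_{F\setminus F'}=v_F.$$

Each $\psi_F$ has $Q$-mean zero in each of its arguments. The factors in each product involve disjoint observations, so their norms multiply. Induction gives $\|\psi_F\|\le CJ^{-1/2}j!(4C/N)^{j/2}$. Set

$$\Psi=\sum_{|F|\le D}\psi_F\Big/\prod_{i\in F}(1+\ell_{\theta i}).$$

Given $\theta$, these summands are orthogonal under $P$. Since $1+\ell_\theta\ge B^{-2}$,

$$E_P\|\Psi\|_F^2\le\frac CJ\sum_{j\le D}\binom nj(j!)^2(C'/N)^j\le\frac CJ\sum_{j\le D}(C'nD/N)^j\le\frac{C''}J.$$

Suppose $\Phi$ involves only the observations in $F_0$, where $|F_0|\le D$. Summands with $F\not\subset F_0$ contribute nothing to $E_P\langle\Psi,\Phi\rangle$. Expanding the remaining likelihood ratios and using the recursion gives

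$$E_P\langle\Psi,\Phi\rangle=E_Q\Big\langle\sum_{F\subset F_0}v_F,\Phi\Big\rangle=E_P\langle\Delta_\beta,\Phi\rangle.$$

By linearity, the outer equality holds throughout $\mathcal U_D$. Completing the square,

$$E_P\|\Phi-\Delta_\beta\|_F^2\ge E_P\|\Delta_\beta\|_F^2-E_P\|\Psi\|_F^2\ge1-C/J.$$

Apply this with $\Phi-I/J$ in place of $\Phi$.

*Proof of (ii).* By the Hoeffding decomposition, the squared ratio is at most $\sum_{j=1}^D\binom njEK^j$. By Lemma 6, this is at most

$$e^{nw/(J-1)}\sum_{j\le D}\frac{(Cn)^j}{j!}\,E\big(t_1^{2j}e^{nwt_1^2}\big)\,E\big(t_2^{2j}e^{Cnht_2^2}\big).$$

For $0\le x<1$, Gaussian domination gives

$$E\big(t_1^{2j}e^{xJt_1^2/2}\big)\le(2j-1)!!\,J^{-j}(1-x)^{-j-1/2},$$

and likewise for $t_2$ with $d$ in place of $J$. Here $2nw/J\to r<1$ and $nh/d\to0$. Also $\{(2j-1)!!\}^2/j!\le(4D)^j$. The whole expression is thus at most $C_r\sum_j\{C_rnD/(Jd)\}^j$. This is bounded, because $nD/(Jd)\asymp D/(hd)\to0$. ∎

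### S6. Proof of Theorem 5

The lower bound was proved in S3. For the upper bound, we may assume that $h$ and $J/(nh)$ are small. Then $d$ is large and $H\asymp h$. The stochastic bounds below hold jointly with probability at least $1-\delta$, by Lemma 2 and Markov's inequality.

Put $\tilde s=\beta^{\mathrm T}S\beta$. By right rotation invariance, given $S$, the index $U$ is $\sqrt{\tilde s}$ times a variable with density $p_d(u)\propto(1-u^2/d)_+^{(d-3)/2}$. For $d=\infty$ this density is $\varphi$. The functions $p_d$, $up_d'$ and $u^2p_d''$ converge to their Gaussian counterparts, and are dominated by $C(1+u^4)e^{-u^2/4}$ for $d\ge14$. Hence

$$T(Y_i)=\theta_T+a_T'\langle S_i-I,\beta\beta^{\mathrm T}\rangle+e_i+\varepsilon_i.$$

Here $|e_i|\le C(\tilde s_i-1)^2$, $|\varepsilon_i|\le2$ and $E(\varepsilon_i\mid S_i)=0$. Moreover $a_T'\to\lambda_T/2$ as $d\to\infty$, uniformly in $T$ and $f$. Thus $|a_T'|\le1$, $a_{-T}'=-a_T'$ and $\max_Ta_T'\ge\lambda/4$.

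Let $\Delta=\widehat\Theta_T-a_T'\beta\beta^{\mathrm T}$, which has nuclear norm at most 2. Put $\eta=\sqrt{hJ/n}$. We have

$$\operatorname{ave}e_i^2\le Ch^2,\qquad(\operatorname{ave}\varepsilon_i)^2\le C/n\le C\eta,$$

$$\|\operatorname{ave}\varepsilon_i(S_i-I)\|+\|\operatorname{ave}(S_i-I)\|\le C\eta.$$

The intercept error equals $\operatorname{ave}(e_i+\varepsilon_i-\langle S_i-I,\Delta\rangle)$, so its square is at most $C(\eta+h^2)$. Comparing the least squares criterion with its value at $(\theta_T,a_T'\beta\beta^{\mathrm T})$ now gives

$$\operatorname{ave}\langle S_i-I,\Delta\rangle^2\le C(\eta+h^2).$$

Symmetrization, contraction and Lemma 2 show that $\operatorname{ave}|\langle S_i-I,\Delta\rangle|$ is within $C\eta$ of its expectation, uniformly over the nuclear norm ball of radius 2. For fixed $\Delta$, Jensen's inequality and the moment comparison in (A1′) give

$$E|\langle S-I,\Delta\rangle|\ge E|\langle A,\Delta^\circ\rangle|\ge c\sqrt h\,\|\Delta^\circ\|_F.$$

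Combining these bounds yields $\|\Delta^\circ\|_F^2\le C(\eta/h+h)$. Since $\eta/h=\{J/(nh)\}^{1/2}$, Lemma 4 completes the proof. ∎
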